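\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{General Assumption}
\numberwithin{equation}{section}
\newcommand{\F}{{\mathbb F}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\we}{we}
\DeclareMathOperator{\GL}{GL}

\title{A Short Proof of the MacWilliams Identity\\ for Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

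\begin{document}
\maketitle

\noindent{\bf Abstract:}
The MacWilliams Identity of Gluesing-Luerssen and Schneider relates the adjacency matrices of minimal encoders of a convolutional code over a finite field and of its dual.
We give a short, self-contained proof, valid for arbitrary Forney indices.
It consists in showing that corresponding entries on the two sides are the weight enumerator of the solution set of the same syndrome equation.
The state space isomorphism in the identity is read off from a single product of polynomial matrices.
If the code or its dual has all Forney indices at most one, it reduces, up to an immaterial sign, to the explicit matrices of the original theorem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{S-Intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
By a theorem of MacWilliams~\cite{MacW63}, the weight enumerator of a linear block code determines that of the dual code.
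For convolutional codes the corresponding statement about the path weight enumerator is false~\cite{SM77}.
One has to pass to the adjacency matrix~\cite{McE98a,GL05}, which records the output weights separately for each pair of consecutive encoder states.
After Abdel-Ghaffar~\cite{Ab92} had treated codes of degree one, Gluesing-Luerssen and Schneider~\cite{GS08} proposed the identity
\begin{equation}\label{e-intro}
  \wh\lambda_{X,Y}=q^{-k}\HH\big((\cH\Lambda^t\cH^{-1})_{XP,YP}\big).
\end{equation}
Here $\Lambda$ and $\wh\Lambda=(\wh\lambda_{X,Y})$ are the adjacency matrices of minimal encoders $G$ and~$\wh G$ of a $k$-dimensional code over~$\F_q$ and its dual, $\cH$ is a character table, $\HH$ is the MacWilliams transformation, and $P$ is a suitable invertible matrix.
The main theorem of~\cite{GS08} establishes~\eqref{e-intro}, with an explicit~$P$, when one of the two codes has all Forney indices at most one.
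The general case was left there as a conjecture.

We know of three approaches to the general case.
The first, by the same authors~\cite{GS09}, continues the analysis of~\cite{GS08}.
It decomposes the space of state pairs into three summands, matches the entries of the two matrices on each of them, and assembles~$P$ from triple sums of matrix products.
Forney~\cite{Fo09,Fo11} applies Poisson summation to the constraint code, that is, the space of all triples (state, output, next state), and uses the normal graph duality theorem to see that the orthogonal constraint code realizes the dual code.
His result covers group codes on arbitrary graphs.
The most direct of the three is due to Lai, Hsieh and Lu~\cite{LHL16}.
They quote the equality of the degrees of a code and its dual, write the orthogonal constraint code in state space form, and replace the duality theorem by a computation with resolvents.
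The last two approaches use the time-reversed notion of duality, and they yield the adjacency matrix of the dual \emph{realization}.
To arrive at~\eqref{e-intro} for a given encoder~$\wh G$, one must still reverse time and identify that realization with the controller canonical form of~$\wh G$.
This identification is the matrix~$P$.

In this paper we prove~\eqref{e-intro} for every pair of minimal encoders of mutually dual codes, including the construction of~$P$.
We show that both sides are the weight enumerator of the set of constant vectors~$c$ satisfying
\begin{equation}\label{e-syndintro}
   cG^t=(X-zY)FG^t ,
\end{equation}
where the rows of~$F$ arise from those of~$\wh G$ by dividing by positive powers of~$z$ and keeping the polynomial parts.
For the right hand side of~\eqref{e-intro} this takes one character sum.
For the left hand side it takes Horner's rule and a look at leading coefficients.
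The matrix~$P$ is the list of coefficients of~$FG^t$.
No dual realization is built, so there is no need to determine which code it generates, to prove it minimal, to reverse it, or to compare it with the given encoder.
Nor do we assume that the two codes have the same degree or that the adjacency matrix is, up to conjugation, an invariant of the code.
Both facts come out of the proof.

The ingredients are classical.
The character sum is the usual one behind MacWilliams identities and plays the role that Poisson summation has in~\cite{Fo09,Fo11,LHL16}.
The independence statement in Lemma~\ref{L-F}(a) is one half of the State Space Theorem, see~\cite{Fo70,McE98} and \cite[Thm.~1]{Ho17}.
The operation producing~$F$ is the shift-and-cut map of systems theory~\cite{RW97}.
The idea of describing encoder states by syndromes goes back to Forney~\cite{Fo73} and underlies syndrome decoding~\cite{SVP78}.
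Our contribution is the observation that this description replaces the whole algebraic part of the earlier proofs.
Whatever we use of it is proven below.

Section~\ref{S-Prelim} fixes the data.
The proof consists of Proposition~\ref{P-char} in Section~\ref{S-MacWMat} together with Lemma~\ref{L-F} and Proposition~\ref{P-P} in Section~\ref{S-Duality}.
In Section~\ref{S-One} we recover the explicit matrices of~\cite{GS08}.

It remains to set up the basic terminology.
Let $\F=\F_q$ be a finite field of characteristic~$p$.
All vectors are rows, and $M^t$ is the transpose of~$M$.
A matrix $G\in\F[z]^{k\times n}$ is \emph{basic} if it has a polynomial right inverse.
It is then an \emph{encoder} of the \emph{convolutional code} $\cC=\im G=\{uG\mid u\in\F[z]^k\}$, whose \emph{degree}~$\delta$ is the largest degree of a $k$-minor of~$G$.
The encoder is \emph{minimal} if its row degrees add up to~$\delta$, and these row degrees are then called the \emph{Forney indices}.
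Every code has a minimal encoder~\cite{Fo75}.
The \emph{dual code} is
\[
   \wh\cC=\{w\in\F[z]^n\mid wG^t=0\}.
\]
It is a convolutional code of dimension $n-k$.
For $S\subseteq\F^n$ we put $\we(S)=\sum_{c\in S}W^{\wt(c)}\in\C[W]$, where $\wt$ is the Hamming weight.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{S-Prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We use the controller canonical form and the adjacency matrix exactly as in~\cite{GS08}.
It is convenient to index the state coordinates by pairs.

\begin{definition}\label{D-CCF}
Let $G\in\F[z]^{k\times n}$ be a minimal encoder with rows $g_j=\sum_{\nu=0}^{\delta_j}g_{j,\nu}z^\nu$ of degrees~$\delta_j$.
Index the coordinates of~$\F^\delta$ by the pairs $(j,\nu)$ with $1\le\nu\le\delta_j$, in lexicographic order.
Let $e_{j,\nu}$ be the unit vectors and put $e_{j,\delta_j+1}=0$.
The \emph{controller canonical form} $(A,B,C,D)$ of~$G$ is given as follows.
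Row $(j,\nu)$ of~$A$ is $e_{j,\nu+1}$ and row $(j,\nu)$ of~$C$ is $g_{j,\nu}$.
For $1\le j\le k$, row~$j$ of~$B$ is $e_{j,1}$ and row~$j$ of~$D$ is $g_{j,0}$.

For $X,Y\in\F^\delta$ and $c\in\F^n$ we call $(X,c,Y)$ a \emph{transition} of~$G$ if
\[
   c=XC+uD\quad\text{and}\quad Y=XA+uB\quad\text{for some }u\in\F^k.
\]
The \emph{adjacency matrix} $\Lambda=(\lambda_{X,Y})_{X,Y\in\F^\delta}$ of~$G$ has the entries
\[
   \lambda_{X,Y}=\we\{c\in\F^n\mid (X,c,Y)\text{ is a transition of }G\}.
\]
\end{definition}

Matrices with no rows or no columns are allowed, so that the case $\delta=0$ is included.
We need three immediate consequences of the definitions.

\begin{remark}\label{R-basic}
Let $G$ be a minimal encoder of~$\cC$ with polynomial right inverse~$\tilde G$.
\begin{itemize}
\item[(a)] The map $u\mapsto uD$ is injective, since $D\tilde G(0)=I$.
\item[(b)] The leading coefficients $g_{1,\delta_1},\ldots,g_{k,\delta_k}$ are linearly independent.
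  Indeed, the $k$-minors of the matrix they form are the coefficients of~$z^\delta$ in the $k$-minors of~$G$, and one of these is nonzero.
\item[(c)] The dual of~$\wh\cC$ is~$\cC$.
  Clearly it contains~$\cC$.
  Conversely, the transposed columns of $I-\tilde GG$ lie in~$\wh\cC$, so any~$v$ orthogonal to~$\wh\cC$ satisfies $v=v\tilde GG\in\cC$.
\end{itemize}
\end{remark}

\begin{ass}\label{A-data}
Let $G\in\F[z]^{k\times n}$ and $\wh G\in\F[z]^{(n-k)\times n}$ be any minimal encoders of a code~$\cC$ and of its dual~$\wh\cC$.
The objects attached to~$G$ are named as in Definition~\ref{D-CCF}.
Those attached to~$\wh G$ carry a hat: $\wh g_i$, $\wh g_{i,\mu}$, $\wh\delta_i$, $\wh\delta$, $(\wh A,\wh B,\wh C,\wh D)$, and $\wh\Lambda=(\wh\lambda_{X,Y})$.
\end{ass}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The MacWilliams Matrix and Syndromes}\label{S-MacWMat}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
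In this section we evaluate the right hand side of~\eqref{e-intro}.
The encoder~$\wh G$ plays no role yet.
Let $\zeta\in\C$ be a primitive $p$-th root of unity, let $\tau:\F\to\F_p$ be the trace, and put $\chi(a)=\zeta^{\tau(a)}$.
This is a nontrivial additive character of~$\F$, and hence for $V\in\F^m$
\begin{equation}\label{e-orth}
   q^{-m}\sum_{U\in\F^m}\chi(VU^t)=\begin{cases}1,&\text{if }V=0,\\ 0,&\text{else.}\end{cases}
\end{equation}

\begin{definition}\label{D-MacW}
The \emph{MacWilliams matrix} is $\cH=q^{-\delta/2}\big(\chi(XY^t)\big)_{X,Y\in\F^\delta}$.
The \emph{MacWilliams transformation}~$\HH$ is the $\C$-linear map on polynomials of degree at most~$n$ given by
$\HH(W^d)=(1-W)^d(1+(q-1)W)^{n-d}$.
It acts on matrices entrywise.
\end{definition}

By~\eqref{e-orth} the matrix $\cH^{-1}$ has the entries $q^{-\delta/2}\chi(-XY^t)$, and for $v\in\F^n$
\begin{equation}\label{e-H}
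  \HH(W^{\wt(v)})=\prod_{l=1}^n\Big(1+W\sum_{a\in\F^*}\chi(-av_l)\Big)
  =\sum_{c\in\F^n}\chi(-cv^t)W^{\wt(c)}.
\end{equation}
With $X\in\F^\delta$ we associate the polynomial vector
\[
   X(z):=\Big(\sum_{\nu=1}^{\delta_j}X_{j,\nu}z^{\nu-1}\Big)_{j=1,\ldots,k}\in\F[z]^k .
\]
This identifies~$\F^\delta$ with the space of vectors whose $j$th entry has degree less than~$\delta_j$ for all~$j$.

\begin{proposition}\label{P-char}
For all $X,Y\in\F^\delta$,
\[
   q^{-k}\HH\big((\cH\Lambda^t\cH^{-1})_{X,Y}\big)=\we\{c\in\F^n\mid cG^t=X(z)-zY(z)\}.
\]
\end{proposition}

\begin{proof}
By Remark~\ref{R-basic}(a), each transition $(U,\,UC+uD,\,UA+uB)$ of~$G$ comes from exactly one pair $(U,u)\in\F^\delta\times\F^k$. Thus
\begin{align*}
  (\cH\Lambda^t\cH^{-1})_{X,Y}
   &=q^{-\delta}\sum_{U,V\in\F^\delta}\chi(XV^t-YU^t)\,\lambda_{U,V}\\
   &=q^{-\delta}\sum_{U,u}\chi\big(X(UA+uB)^t-YU^t\big)W^{\wt(UC+uD)}.
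\end{align*}
Applying $q^{-k}\HH$ and using~\eqref{e-H} we obtain
\[
   \sum_{c\in\F^n}W^{\wt(c)}\;q^{-\delta-k}\sum_{U,u}
   \chi\big((XA^t-Y-cC^t)U^t+(XB^t-cD^t)u^t\big).
\]
By~\eqref{e-orth} this is the weight enumerator of the set of all~$c$ with $cD^t=XB^t$ and $cC^t=XA^t-Y$.
In coordinates, and with $X_{j,\delta_j+1}=0$, these conditions read
\[
   cg_{j,0}^t=X_{j,1},\qquad cg_{j,\nu}^t=X_{j,\nu+1}-Y_{j,\nu}\quad(1\le\nu\le\delta_j)
\]
for $j=1,\ldots,k$.
This is the equation $cG^t=X(z)-zY(z)$, written coefficient by coefficient.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The MacWilliams Identity}\label{S-Duality}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We now describe the transitions of~$\wh G$ by an equation of the same kind.
For $1\le i\le n-k$ and any integer~$\mu$, let $f_{i,\mu}\in\F[z]^n$ be the polynomial part of $z^{-\mu}\wh g_i$, obtained by deleting all negative powers of~$z$.
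Let $F\in\F[z]^{\wh\delta\times n}$ be the matrix with the rows
\begin{equation}\label{e-F}
   f_{i,\mu}=\wh g_{i,\mu}+\wh g_{i,\mu+1}z+\ldots+\wh g_{i,\wh\delta_i}z^{\wh\delta_i-\mu},
   \qquad 1\le\mu\le\wh\delta_i .
\end{equation}
One may think of $XF$ as the output of the encoder~$\wh G$ when it starts in the state~$X$ and receives only zero inputs.

\begin{lemma}\label{L-F}
Let $X,Y\in\F^{\wh\delta}$ and $c\in\F^n$.
\begin{itemize}
\item[(a)] If $XF\in\wh\cC$, then $X=0$.
\item[(b)] $(X,c,Y)$ is a transition of~$\wh G$ if and only if $c+zYF-XF\in\wh\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Consider all $f_{i,\mu}$ with $-\infty<\mu\le\wh\delta_i$.
The vector $f_{i,\mu}$ has degree $\wh\delta_i-\mu$ and leading coefficient $\wh g_{i,\wh\delta_i}$.
Members of equal degree thus belong to different~$i$ and, by Remark~\ref{R-basic}(b), have linearly independent leading coefficients.
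So the whole family is linearly independent over~$\F$.
The members with $\mu\le0$ span~$\wh\cC$ over~$\F$, and the others are the rows of~$F$.
This proves~(a).

(b) Horner's rule $f_{i,\mu}=\wh g_{i,\mu}+zf_{i,\mu+1}$ for $0\le\mu\le\wh\delta_i$ says that $\wh G=\wh D+z\wh BF$ and $F=\wh C+z\wh AF$.
Hence, for every $u\in\F^{n-k}$,
\begin{equation}\label{e-Horner}
   c+zYF-XF-u\wh G=(c-X\wh C-u\wh D)+z(Y-X\wh A-u\wh B)F.
\end{equation}
If $(X,c,Y)$ is a transition, the right hand side vanishes for some~$u$, and so $c+zYF-XF\in\wh\cC$.
Conversely, let $c+zYF-XF=(u+zw)\wh G$ with $u\in\F^{n-k}$ and $w\in\F[z]^{n-k}$.
Then both sides of~\eqref{e-Horner} equal $zw\wh G$.
It follows that $c=X\wh C+u\wh D$ and $(Y-X\wh A-u\wh B)F=w\wh G\in\wh\cC$.
Now~(a) gives $Y=X\wh A+u\wh B$.
\end{proof}

Multiplication by~$G^t$ provides the state space isomorphism.

\begin{proposition}\label{P-P}
Let $P\in\F^{\wh\delta\times\delta}$ be the matrix whose entry in row $(i,\mu)$ and column $(j,\nu)$ is the coefficient of $z^{\nu-1}$ in $f_{i,\mu}g_j^t$. Then
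\begin{equation}\label{e-P}
   XFG^t=(XP)(z)\quad\text{for all }X\in\F^{\wh\delta}.
\end{equation}
Moreover, $\wh\delta=\delta$ and $P\in\GL_\delta(\F)$.
\end{proposition}

\begin{proof}
Since $\wh g_ig_j^t=0$, we have $f_{i,\mu}g_j^t=(f_{i,\mu}-z^{-\mu}\wh g_i)g_j^t$.
The bracket contains only negative powers of~$z$, so the polynomial $f_{i,\mu}g_j^t$ has degree less than~$\delta_j$.
This yields~\eqref{e-P}.
If $XP=0$, then $XF\in\wh\cC$ by~\eqref{e-P}, and $X=0$ by Lemma~\ref{L-F}(a).
Thus $X\mapsto XP$ is injective and $\wh\delta\le\delta$.
By Remark~\ref{R-basic}(c) the two codes may be interchanged.
Therefore $\wh\delta=\delta$, and $P$ is invertible.
\end{proof}

The main result follows at once.
For $T\in\GL_\delta(\F)$ let $\cP(T)$ be the permutation matrix with ones at the positions $(X,XT)$, $X\in\F^\delta$.
Then $(\cP(T)M\cP(T)^{-1})_{X,Y}=M_{XT,YT}$ for every matrix~$M$ indexed by state pairs.

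\begin{theorem}\label{T-main}
Let $G$ and~$\wh G$ be minimal encoders of a $k$-dimensional convolutional code of degree~$\delta$ over~$\F_q$ and of its dual, and let $P\in\GL_\delta(\F)$ be as in Proposition~\ref{P-P}. Then
\begin{equation}\label{e-main}
   \wh\lambda_{X,Y}=q^{-k}\HH\big((\cH\Lambda^t\cH^{-1})_{XP,YP}\big)\quad\text{for all }X,Y\in\F^\delta.
\end{equation}
Equivalently, $\wh\Lambda=q^{-k}\HH\big(\cP(P)\cH\Lambda^t\cH^{-1}\cP(P)^{-1}\big)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{L-F}(b) and the definition of~$\wh\cC$, the triple $(X,c,Y)$ is a transition of~$\wh G$ if and only if
\[
   cG^t=XFG^t-zYFG^t=(XP)(z)-z\,(YP)(z).
\]
Take the weight enumerator of the set of these~$c$ and apply Proposition~\ref{P-char}.
\end{proof}

The identity can also be stated without reference to encoders, as is done in \cite[Thm.~5.12]{GS08} and \cite[Thm.~3.4]{GS09}.
The class $[\Lambda]=\{\cP(T)\Lambda\cP(T)^{-1}\mid T\in\GL_\delta(\F)\}$ is called the \emph{generalized adjacency matrix}.
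Its independence of the minimal encoder is due to~\cite{GL05} and is obtained again here.

\begin{corollary}\label{C-class}
The classes $[\Lambda]$ and $[\wh\Lambda]$ depend only on the codes $\cC$ and~$\wh\cC$.
For every $M\in[\Lambda]$ one has $q^{-k}\HH(\cH M^t\cH^{-1})\in[\wh\Lambda]$.
In particular, $[\Lambda]$ determines~$[\wh\Lambda]$.
\end{corollary}

\begin{proof}
Fixing~$G$ and varying~$\wh G$ in Theorem~\ref{T-main} shows that $[\wh\Lambda]$ does not depend on~$\wh G$.
By symmetry, $[\Lambda]$ does not depend on~$G$.
Comparing entries gives $\cH\cP(T)=\cP((T^t)^{-1})\cH$, and clearly $\cP(T)^t=\cP(T)^{-1}$.
So conjugating~$\Lambda$ by~$\cP(T)$ conjugates $q^{-k}\HH(\cH\Lambda^t\cH^{-1})$ by $\cP((T^t)^{-1})$, and the theorem gives the second claim.
\end{proof}

\begin{exa}\label{E-ternary}
In \cite[Ex.~5.13]{GS08} a matrix satisfying~\eqref{e-main} was found by a search for the following encoders over~$\F_3$:
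\[
   G=\begin{pmatrix}1+z^2&2+z&0\\1&0&2\end{pmatrix},\qquad
   \wh G=\begin{pmatrix}2+z&2+2z^2&2+z\end{pmatrix}.
\]
Our construction gives
\[
   F=\begin{pmatrix}1&2z&1\\0&2&0\end{pmatrix},\qquad
   FG^t=\begin{pmatrix}1+z&0\\1+2z&0\end{pmatrix},\qquad
   P=\begin{pmatrix}1&1\\1&2\end{pmatrix},
\]
and this is the matrix reported there.
For $X=(0,1)$ and $Y=0$, Equation~\eqref{e-syndintro} reads $cG^t=(1+2z,\,0)$.
Its only solution is $c=(0,2,0)$, so both sides of~\eqref{e-main} equal~$W$.
\end{exa}

\begin{remark}\label{R-Bez}
With a second indeterminate~$y$ one has $\wh g_i(y)-\wh g_i(z)=(y-z)\sum_{\mu\ge1}y^{\mu-1}f_{i,\mu}(z)$.
Multiplying by $g_j(z)^t$ gives
\[
   \frac{\wh g_i(y)\,g_j(z)^t}{y-z}=\sum_{\mu,\nu}P_{(i,\mu),(j,\nu)}\,y^{\mu-1}z^{\nu-1}.
\]
Thus $P$ is a generalized Bezoutian of the two encoders, of the kind introduced by Anderson and Jury~\cite{AJ76}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
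\section{Codes with Forney Indices at Most One}\label{S-One}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Finally we check that Theorem~\ref{T-main} contains \cite[Thms.~5.8 and~5.10]{GS08} together with the matrices specified there.
As in that paper, the rows of positive degree are listed first in both encoders.
The transitions of~$\wh G$ form a vector space and nonzero scalars preserve weights.
Hence $\wh\lambda_{\alpha X,\alpha Y}=\wh\lambda_{X,Y}$ for $\alpha\in\F^*$, and~\eqref{e-main} remains true if $P$ is replaced by~$\alpha P$.

\begin{corollary}\label{C-one}
Let the data be as in General Assumption~\ref{A-data}.
\begin{itemize}
\item[(1)] If all Forney indices of~$\wh\cC$ are at most one, then $-\wh B^t\wh DC^t$ is invertible and~\eqref{e-main} holds with this matrix in place of~$P$.
\item[(2)] If all Forney indices of~$\cC$ are at most one, then the same is true for $-\wh CD^tB$.
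\end{itemize}
\end{corollary}

\begin{proof}
(1) The rows of~$F$ are $f_{i,1}=z^{-1}(\wh g_i-\wh g_{i,0})$ for $1\le i\le\delta$.
Thus $f_{i,1}g_j^t=-z^{-1}\wh g_{i,0}g_j^t$, and the coefficient of~$z^{\nu-1}$ is $-\wh g_{i,0}g_{j,\nu}^t$.
The rows of $\wh B^t\wh D$ are $\wh g_{1,0},\ldots,\wh g_{\delta,0}$, so $P=-\wh B^t\wh DC^t$.

(2) The columns of~$P$ have the indices $(j,1)$ for $1\le j\le\delta$, and the constant term of $f_{i,\mu}g_j^t$ is $\wh g_{i,\mu}g_{j,0}^t$.
So $P=\wh CD^tB$, and we take $\alpha=-1$.
\end{proof}

For $\delta=1$ the matrix~$P$ is a nonzero scalar and can be omitted.
This leaves $\wh\Lambda=q^{-k}\HH(\cH\Lambda^t\cH^{-1})$, which is Abdel-Ghaffar's identity~\cite{Ab92} in the form given in \cite[Sec.~6]{GS08}.
For $\delta=0$ we obtain the identity for block codes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
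For minimal encoders of mutually dual convolutional codes, each entry of the transformed adjacency matrix enumerates the constant vectors with a prescribed syndrome, and so does each entry of the adjacency matrix of the dual encoder.
The coefficients of~$FG^t$ translate one labeling of the syndromes into the other.
This proves the MacWilliams Identity for all Forney indices, with an explicit state space isomorphism, from the orthogonality of characters and the independence of the leading coefficients of a minimal encoder.

\end{document}
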